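# How far can the design of fair private signals enlarge the efficient phase of a market?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the market with asymmetric information of Berg et al. [1], whose dynamics was analysed by De Martino and Galla [2]. We allow the binary private signals to be designed instead of drawn independently. They must be fixed before the Gaussian returns are drawn, and they must be fair: each takes its two values in asymptotically equal proportions. For price takers in the thermodynamic limit, we prove that design can raise the efficiency threshold $\alpha_c$ by a factor of at most $\kappa=1.743\ldots$. This constant is sharp. Walsh signals attain it when the ratio $r$ of return fluctuations to mean return is $\sqrt{\pi/2}$, and it is attained at no other $r$. As $r\to\infty$ the best factor is $1+O(1/\ln r)$, so that independent signals become optimal. The proofs rest on two lower bounds for the Gaussian width of an intersection of slabs.

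## 1. Introduction

Statistical mechanics gives quantitative answers to the question of when prices absorb information that is scattered over many traders. In the model of [1], each of $N$ agents sees one bit about a state of the world that takes $\Omega$ values. Prices match returns when $\alpha=\Omega/N$ lies below a critical value $\alpha_c$. This threshold was computed with replicas in [1] and with generating functionals in [2]; see [3, 4] for later work.

These calculations concern independently drawn signals. They give $\alpha_c<1$, although a count of unknowns would permit efficiency up to $\alpha=1$. They do not tell how much of the shortfall comes from the randomness of the signals, and how much is forced by the non-negativity of investments. Here we separate the two effects. Every agent keeps one full bit, but the bits of different agents may be related in any way. We determine the largest factor by which this freedom can enlarge the efficient phase.

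The problem leads to the Gaussian width of an intersection of about $N$ slabs in $\mathbb R^\Omega$. Vaaler's theorem [5] and its extensions [6, 7, 8] give sharp bounds on the volume, second moments and surface area of such bodies when they are sections of a cube. The volume estimates of [9, 10] give the smallest possible width up to a constant factor, but that factor is what we need to find.

The closest earlier work is a recent inequality of Courtade [11]. It settles the regime $\alpha\ge1$, as we show in section 4.3, but it is not sharp for $\alpha<1$, where the efficient phase lies. For that regime we prove two further bounds. The first is an anisotropic width analogue of Vaaler's theorem, obtained from a maximum principle. The second uses the coupling by a common noise of [11], with a new diffusion matrix that exploits $\Omega<N$.

## 2. Model definitions

The return in state $\omega\in\{1,\dots,\Omega\}$ is
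$$R^\omega=\overline R+\lambda g^\omega/\sqrt N ,$$
where $g$ is a quenched standard Gaussian vector and $\overline R,\lambda>0$. We write
$$r=\lambda/\overline R,\qquad r_0=\sqrt{\pi/2}.$$
Agent $i$ observes $k_i^\omega\in\{-1,1\}$ and invests $z_{i\sigma}\ge0$ on seeing $\sigma$. The price is $p^\omega(z)=N^{-1}\sum_i z_{i,k_i^\omega}$.

States $\omega(\ell)$ are drawn uniformly and independently. The agents follow the on-line rule of [1, 2], with $z_{i\sigma}=\max(u_{i\sigma},0)$ and
$$u_{i\sigma}(\ell+1)=u_{i\sigma}(\ell)+\Gamma\,\delta_{\sigma,k_i^{\omega(\ell)}}\Big[R^{\omega(\ell)}-p^{\omega(\ell)}(z(\ell))-\frac\eta N z_{i\sigma}(\ell)\Big].\tag{1}$$
Here $\Gamma>0$ and $\eta\ge0$, and price takers have $\eta=0$.

The inefficiency after $T$ rounds is $H_T=\sum_\omega\langle R-p|\omega\rangle_T^2$, where the bracket is the time average conditioned on $\omega$. Define
$$H=\min_{z\ge0}\sum_\omega\big[R^\omega-p^\omega(z)\big]^2.\tag{2}$$
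Section 3.1 shows that $H_T\to H$ for $\eta=0$, and that $\liminf H_T\ge H$ for all $\eta\ge0$. Our lower bounds on $H$ therefore hold for every $\eta$, while our constructions concern price takers.

An *information structure* is a sequence of arrays $(k_i^\omega)$ that do not depend on $g$, along sizes with $N\to\infty$ and $\Omega/N\to\alpha>0$. It is *fair* if
$$b=\max_i\Big|\frac1\Omega\sum_\omega k_i^\omega\Big|\to0,$$
and *efficient* if $\mathbb EH\to0$. Since $H\le\lambda^2|g|^2/N$, efficiency is the same as $H\to0$ in probability. We study
$$\alpha_{\rm opt}(r)=\sup\{\alpha:\ \text{some fair information structure is efficient}\}.$$

We first recall the results for independent signals. Let $\gamma$ be a standard normal variable with density $\phi$, and put
$$m_0(t)=\mathbb P(|\gamma|>t),\qquad m_j(t)=\mathbb E(|\gamma|-t)_+^j\quad(j\ge1).$$
With $\tau=\sqrt2\,\zeta_c$ in the notation of [2], the critical line found there is
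$$\alpha_c(r)=m_0(\tau),\qquad r^2=\tau/m_1(\tau).\tag{3}$$
Thus $\tau$ increases with $r$ and $\alpha_c$ decreases. We take (3) as the definition of $\alpha_c$, so that nothing below depends on its derivation. It is also found in [2] that $H=\lambda^2(\alpha-1)$ above $\alpha^\star=1+(r/r_0)^2$.

**Theorem.** *Let $\kappa=1/\alpha_c(r_0)=1.743\ldots$.*

*(i) For every $r>0$,*
$$\alpha_c(r)\le\alpha_{\rm opt}(r)\le\kappa\,\alpha_c(r).$$
*The second inequality is an equality if and only if $r=r_0$.*

*(ii) For $r\le r_0$ one has $\alpha_{\rm opt}=1$. For $r>r_0$ one has $(r_0/r)^2\le\alpha_{\rm opt}\le r_0/r$.*

*(iii) As $r\to\infty$, $\alpha_{\rm opt}/\alpha_c=1+O(1/\ln r)$ and*
$$\alpha_{\rm opt}(r)=r^{-2}\big[4\ln r-3\ln\ln r+O(1)\big].$$

*(iv) For $\alpha\ge1$, the minimum of $\liminf\mathbb EH$ over fair information structures is*
$$\lambda^2\big[\alpha-1+\mathbb E\min(\gamma^2,s^2)\big],\qquad\text{where }\ m_1(s)=\min\{\sqrt\alpha/r,\ 1/r_0\}.\tag{4}$$

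Parts (i)–(iii) are the main results. Part (iv) is an application of [11] that completes the phase diagram.

## 3. Geometric analysis

### 3.1. Time-averaged prices

The relation between (1) and (2) was argued in [1] for $\Gamma\to0$. We need it for arbitrary signals, so we give a proof. It holds almost surely, at fixed $N$, for any $\Gamma$ and any initial condition.

A propensity $u_{i\sigma}$ can rise only if $R^\omega>p^\omega\ge z_{i\sigma}/N$, and it then rises by at most $\Gamma R^\omega$. Hence $u$ is bounded above and $z$ is bounded. Let $\bar z_T=T^{-1}\sum_{\ell<T}z(\ell)$. The law of large numbers for bounded martingale differences gives
$$\langle R-p|\omega\rangle_T=R^\omega-p^\omega(\bar z_T)+o(1),$$
so that $\liminf H_T\ge H$.

Now let $\eta=0$, and let $z^*$ be a minimiser in (2). The drift of (1) at $z^*$ is
$$f_{i\sigma}=\frac\Gamma\Omega\sum_\omega\delta_{\sigma,k_i^\omega}\big[R^\omega-p^\omega(z^*)\big].$$
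Optimality of $z^*$ means that $f\le0$ and $f\cdot z^*=0$. Put $D_T=T(\bar z_T-z^*)$ and regard $p$ as a matrix. The same law of large numbers gives
$$u(T)=Tf-\frac{\Gamma N}\Omega\,p^{\mathsf T}pD_T+o(T).$$
Taking the scalar product with $z(T)-z^*=D_{T+1}-D_T$, we obtain
$$\frac{\Gamma N}\Omega\,pD_T\cdot p(D_{T+1}-D_T)=[Tf-u(T)]\cdot[z(T)-z^*]+o(T)\le o(T).$$
The inequality holds because $f\cdot z\le0$, $u\cdot z\ge0$, and $u\cdot z^*$ is bounded above. Summing over $T$ gives $|pD_T|^2=o(T^2)$. Hence $p(\bar z_T)\to p(z^*)$ and $H_T\to H$.

### 3.2. The dual polytope

Introduce the unit vectors $a_i=k_i/\sqrt\Omega$ and $a_0=(1,\dots,1)/\sqrt\Omega$. Define $v_0,\dots,v_N$ by
$$\frac{z_{i+}-z_{i-}}2=\lambda\sqrt{\frac N\Omega}\,v_i,\qquad\frac1N\sum_i\frac{z_{i+}+z_{i-}}2=\overline R+\frac{\lambda v_0}{\sqrt{N\Omega}}.$$
The condition $z_{i\pm}\ge0$ reads $|z_{i+}-z_{i-}|\le z_{i+}+z_{i-}$. With $Av=\sum_{i=0}^Nv_ia_i$, it follows that
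$$H=\frac{\lambda^2}N\min\Big\{|g-Av|^2:\ \sum_{i\ge1}|v_i|\le\frac{\sqrt{N\Omega}}r+v_0\Big\}.\tag{5}$$
Adding agents at fixed $\Omega$ cannot increase (5). Therefore, if a fair efficient structure exists at $\alpha$, one exists at every smaller $\alpha$.

Let $v$ be the minimiser of least norm. Comparison with $v=0$ gives $|Av|\le2|g|$. Taking the scalar product of $Av$ with $a_0$, and then using the constraint, we find
$$|v_0|\le2|g|+b\sum_{i\ge1}|v_i|,\qquad(1-b)\sum_{i\ge1}|v_i|\le\frac{\sqrt{N\Omega}}r+2|g|.$$
For a fair structure this yields
$$\mathbb E\|v\|_1\le N\big[\sqrt\alpha/r+o(1)\big].\tag{6}$$

Consider the intersection of slabs
$$P=\{y\in\mathbb R^\Omega:\ |a_i\cdot y|\le1,\ i=0,\dots,N\}.$$
Every $X\in P$ satisfies $g\cdot X\le\|v\|_1+|g-Av|\,|X|$. By (6) and the Cauchy–Schwarz inequality, a fair efficient structure must obey
$$\limsup\frac1N\,\mathbb E[g\cdot X]\le\frac{\sqrt\alpha}r\tag{7}$$
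for all random $X\in P$ with $\mathbb E|X|^2=O(N)$. The next two subsections construct such vectors $X$.

### 3.3. Comparison with a cube

**Lemma 1.** *Let $a_1,\dots,a_n$ be any vectors spanning $\mathbb R^d$, let $S=\sum_ia_ia_i^{\mathsf T}$, and let $g$ be standard Gaussian in $\mathbb R^d$. Then*
$$\mathbb E\max\{g\cdot y:\ |a_i\cdot y|\le1\text{ for all }i\}\ \ge\ \sqrt{2/\pi}\ \operatorname{tr}S^{-1/2}.\tag{8}$$

*Proof.* Call $C=\{y\in\mathbb R^d:|b_i\cdot y|\le1\text{ for all }i\}$ a *cube section* if $\sum_ib_ib_i^{\mathsf T}=I$. The cube $Q=[-1,1]^d$ is one. Define
$$e_C(\xi)=\max_{y\in C}\big(\xi\cdot y-\tfrac12|y|^2\big),\qquad F_C(s)=\mathbb E\,e_C(\sqrt{s_1}g_1,\dots,\sqrt{s_d}g_d).$$
The function $F_C$ is continuous on $[0,\infty)^d$ and smooth in the interior. We prove by induction on $d$ that $U=F_C-F_Q\ge0$ for every cube section $C$. The case $d=0$ is trivial.

*The boundary.* If $s_j=0$, the Gaussian vector lies in a coordinate hyperplane $E$. On $E$ we have $e_C\ge e_{C\cap E}$ and $e_Q=e_{Q\cap E}$. The set $C\cap E$ is a cube section in $E$, defined by the projections of the $b_i$. Hence $U\ge0$ on the boundary of the orthant.

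*A differential inequality.* The gradient of $e_C$ is the nearest-point projection onto $C$, which is Lipschitz and piecewise affine. Suppose that $\xi$ projects to the relative interior of a face of dimension $j$. Let $c$ be the point of the affine hull of this face nearest to the origin, and let $\Pi$ project onto the directions of the face. Then
$$e_C(\xi)=\tfrac12|\Pi\xi|^2+c\cdot\xi-\tfrac12|c|^2.$$
At least $d-j$ constraints are tight on the affine hull, so
$$|c|^2=\sum_i(b_i\cdot c)^2\ge d-j.$$
This is the property of cube sections used in [7, 8]. The operator $(\xi\cdot\nabla-1)(\xi\cdot\nabla-2)$ annihilates linear and quadratic forms. Thus, for almost every $\xi$,
$$(\xi\cdot\nabla-1)(\xi\cdot\nabla-2)e_C-\Delta e_C=-|c|^2-j\le-d,$$
with equality when $C=Q$.

Under the Gaussian average, $\xi\cdot\nabla$ becomes $\mathcal D=2\sum_js_j\partial_{s_j}$ and $\Delta$ becomes $2\sum_j\partial_{s_j}$. No singular terms arise, since $\nabla e_C$ is Lipschitz. In the open orthant we therefore have
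$$\mathcal LU\le0,\qquad\mathcal L=(\mathcal D-1)(\mathcal D-2)-2\sum_j\partial_{s_j}.$$

*The maximum principle.* Let $\rho=(\sum_js_j)^{3/4}$. Then $\mathcal D\rho=\frac32\rho$, and so $\mathcal L\rho<-\rho/4<0$. Since $0\le e_C(\xi)\le\text{const}\cdot\min(|\xi|^2,|\xi|)$, the ratio $U/\rho$ tends to zero at the origin and at infinity.

If $U$ were negative somewhere, $U/\rho$ would attain a negative minimum $-\varepsilon$ at an interior point. The function $V=U+\varepsilon\rho$ would be non-negative and would vanish at that point. There we would have $\nabla V=0$ and $\mathcal D^2V\ge0$, hence $\mathcal LV\ge0$. This contradicts $\mathcal LV\le\varepsilon\mathcal L\rho<0$, and the induction is complete.

*Conclusion.* Take $b_i=S^{-1/2}a_i$ and coordinates in which $S$ is diagonal. We have shown that
$$\mathbb E\,e_C(LS^{-1/2}g)\ge\mathbb E\,e_Q(LS^{-1/2}g)\qquad\text{for all }L>0.$$
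Divide by $L$ and let $L\to\infty$. The two sides tend to the two sides of (8). ∎

Apply Lemma 1 to $a_0,\dots,a_N$ together with $\varepsilon$ times the coordinate vectors. The maximiser $X$ lies in $P$ and has $|X|^2\le\Omega/\varepsilon^2$. By Jensen's inequality,
$$\operatorname{tr}S^{-1/2}\ge\Omega\big[(N+1)/\Omega+\varepsilon^2\big]^{-1/2}.$$
We insert this in (7) and let $\varepsilon\to0$. Every fair efficient structure must then satisfy
$$\alpha\le r_0/r.\tag{9}$$

### 3.4. Coupled single-agent processes

The bound (9) has the wrong order at large $r$. There we use the following estimate.

**Lemma 2.** *Suppose that a fair structure is efficient at $\alpha=m_0(\theta)$, where $\theta>0$. Then for every $\tau\ge\theta$,*
$$\frac{\tau\sqrt\alpha}r\ \ge\ \alpha-m_0(\tau)+J\,m_2(\tau),\qquad J=\tfrac12\big[1+\theta^2-m_2(\theta)\big].\tag{10}$$

*Proof.* We attach to each slab a martingale that ends in $[-1,1]$. As in [11], these martingales share a common noise, on which we finally condition. The diffusion matrix is a superposition of projections of the kind used by Lovett and Meka [12], cut off at a time-dependent quantile.

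*One slab.* Let $F(y)=\max\{-1,\min\{1,y/\tau\}\}$, and for $0\le t<1$ set
$$\nu(t,y)=\tau^{-1}\,\mathbb P\big(|y+\sqrt{1-t}\,\gamma|<\tau\big),\qquad\mu(t)=\nu(t,\theta\sqrt t).$$
The function $\nu$ is smooth, positive, at most $1/\tau$, and decreasing in $|y|$. For any standard Brownian motion $\beta$, Itô's formula gives
$$F(\beta(1))=\int_0^1\nu(t,\beta(t))\,d\beta(t).\tag{11}$$

*The diffusion matrix.* Given $t$ and $(y_0,\dots,y_N)$, write $\nu_i=\nu(t,y_i)$. Let $\Pi_s$ project onto the orthogonal complement of $\{a_i:\nu_i<s\}$, and define
$$M=\Big(1-\frac1N\Big)\int_0^{\mu(t)}\Pi_s\,ds,\qquad w_i=\frac{Ma_i}{\nu_i}.$$
Since $\Pi_sa_i=0$ for $s>\nu_i$, we have $|w_i|\le1-1/N$. Since $\operatorname{tr}\Pi_s\ge\Omega-\#\{i:\nu_i<s\}$, we also have
$$\operatorname{tr}M\ge\Big(1-\frac1N\Big)\Big[\Omega\mu-\sum_i(\mu-\nu_i)_+\Big].\tag{12}$$
Changing one $\nu_i$ by $\delta$ alters $\Pi_s$ only for $s$ in an interval of length $|\delta|$. Thus $M$ is Lipschitz in the $\nu_i$.

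*The coupling.* Let $B$ be a Brownian motion in $\mathbb R^\Omega$, and let $W_0,\dots,W_N$ be scalar Brownian motions, all independent. Solve
$$d\beta_i=w_i\cdot dB+\sqrt{1-|w_i|^2}\,dW_i,\qquad\beta_i(0)=0,$$
with the coefficients evaluated at $y_i=\beta_i(t)$. They are bounded and locally Lipschitz in $y$ for $t<1$, so a strong solution exists. By Lévy's characterisation each $\beta_i$ is a Brownian motion, and it extends continuously to $t=1$.

With $Y=\int_0^1M\,dB$, equation (11) becomes
$$F(\beta_i(1))=a_i\cdot Y+\int_0^1\nu_i\sqrt{1-|w_i|^2}\,dW_i.$$
The last integral has mean zero given the whole path of $B$, because $W_i$ remains a Brownian motion under this conditioning. Hence $X=\mathbb E[Y|B]$ satisfies $|a_i\cdot X|\le1$ for every $i$, that is, $X\in P$. Moreover $\mathbb E|X|^2\le\Omega/\tau^2$.

Take $g=B(1)$. Then $\mathbb E[g\cdot X]=\int_0^1\mathbb E\operatorname{tr}M\,dt$. The event $\nu_i<\mu$ is the event $|\beta_i(t)|>\theta\sqrt t$, which has probability $\alpha$. The terms proportional to $\mu$ in the mean of (12) therefore cancel up to $o(N)$. By the Markov property, what remains is
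$$\liminf\frac1N\,\mathbb E[g\cdot X]\ge\frac1\tau\int_0^1\mathbb P\big(|\beta(t)|>\theta\sqrt t,\ |\beta(1)|<\tau\big)\,dt.\tag{13}$$

*The integral.* Put
$$\psi(y)=\int_0^1\mathbb P\big(|\beta(t)|>\theta\sqrt t\ \big|\ \beta(1)=y\big)\,dt.$$
The process $e^s\beta(e^{-2s})$ is an Ornstein–Uhlenbeck process with generator $\partial_y^2-y\partial_y$. Hence $\psi$ is the unique bounded $C^1$ solution of the resolvent equation
$$2\psi+y\psi'-\psi''=2\cdot\mathbf 1_{|y|>\theta}.$$
For $h=\psi\phi$ this reads $h-yh'-h''=2\phi\,\mathbf 1_{|y|>\theta}$. The solution is
$$h(y)=\begin{cases}\tfrac12m_2(\theta)\,\big[m_1(|y|)+|y|\big],&|y|\le\theta,\\[2pt]\phi(y)-J\,m_1(|y|),&|y|\ge\theta.\end{cases}$$
The equation, and the continuity of $h$ and $h'$ at $0$ and $\pm\theta$, follow from $m_1'=-m_0$, $m_1(y)=2\phi(y)-ym_0(y)$ and $m_2(y)=m_0(y)-ym_1(y)$. The ratio $h/\phi$ is bounded, as required.

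The integral in (13) thus equals
$$\alpha-2\int_\tau^\infty h(y)\,dy=\alpha-m_0(\tau)+Jm_2(\tau),$$
and (7) gives (10). ∎

## 4. Efficient steady states

### 4.1. General considerations

We collect the facts about Gaussian tails needed to compare (9) and (10) with (3). For $j\ge1$,
$$m_j'=-jm_{j-1},\qquad m_{j+1}(t)=jm_{j-1}(t)-tm_j(t).$$
Each $m_j$ is a tail integral of a log-concave function, and so is log-concave. Consequently the ratios $m_j/m_{j-1}$ are decreasing. The quantity
$$x=\frac{\tau m_1(\tau)}{m_0(\tau)}=1-\frac{m_2(\tau)}{m_0(\tau)}=\frac\tau{\tau+m_2(\tau)/m_1(\tau)}$$
therefore lies in $(0,1)$ and increases strictly with $\tau$.

Positivity and log-concavity of $m_3$ give $0\le2m_1m_3\le3m_2^2$. Since $m_3/m_0=2x/\tau-\tau(1-x)$, this is equivalent to
$$\frac{4x^2}{3-x}\le\tau^2(1-x)\le2x.\tag{14}$$

The only numerical inputs are the following rounded values of the normal distribution. At $r=r_0$, equation (3) gives $\tau=\tau_0=0.5627$ and $m_0(\tau_0)=0.57361$, so $\kappa=1.7433$. Furthermore
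$$m_0(1)=0.31731,\quad m_2(1)=0.15068,\quad m_0(1.34)=0.18025,\quad m_1(1.34)=0.08358.\tag{15}$$
In particular $x>0.6$ for $\tau\ge1.34$.

Three regimes will appear:

- For **small $r$**, $r\le r_0$, orthogonal signals reach the dimensional limit $\alpha=1$.
- For **intermediate $r$**, with $\tau_0<\tau\le1.34$ (up to $r\approx4$), the bound (9) limits the gain.
- For **large $r$**, with $\tau\ge1.34$, the bound (10) limits the gain.

We give the constructions first.

### 4.2. Attainable thresholds

In both constructions $v_0=0$. We write $S_s(y)=\operatorname{sgn}(y)(|y|-s)_+$.

#### 4.2.1. Walsh signals

Let $\Omega$ be a power of two, and label the states by binary strings. Each of the first $n=\min(N,\Omega-1)$ agents observes the parity of a different non-empty set of digits. Any remaining agents copy the first signal. Then $b=0$, and $a_1,\dots,a_n$ are orthonormal.

Take $v_i=S_s(a_i\cdot g)$ for $1\le i\le n$, and $v_i=0$ otherwise. By the law of large numbers,
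$$\frac{\|v\|_1}N\to\min(1,\alpha)\,m_1(s),\qquad\frac{|g-Av|^2}N\to(\alpha-1)_++\min(1,\alpha)\,\mathbb E\min(\gamma^2,s^2).$$
If the first limit is at most $\sqrt\alpha/r$, then $v$ becomes admissible in (5) after multiplication by a factor that tends to one in probability.

For $\alpha\ge1$ this shows that $\limsup\mathbb EH$ is at most (4). For $\alpha\le1$ we take $s=0$, where $m_1(0)=1/r_0$, and obtain
$$\alpha_{\rm opt}\ge\min\{1,(r_0/r)^2\}.\tag{16}$$

#### 4.2.2. Independent signals

Next we confirm, by standard comparison methods, that independent signals are efficient at $\alpha=\alpha_c$. Let
$$\mathcal V=\{v\in[-L,L]^N:\ \|v\|_1\le\sqrt{N\Omega}/r\}.$$

Suppose first that the $\Omega\times N$ matrix $A$ has independent centred Gaussian entries of variance $1/\Omega$. We use the convex form of Gordon's min–max theorem [13]. For any compact convex $\mathcal V$ and any $\delta>0$, it states that
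$$\mathbb P\Big(\min_{\mathcal V}|g-Av|>\delta\Big)\le2\,\mathbb P\Big(\min_{\mathcal V}\Big[\Big|g+\frac{|v|\,g'}{\sqrt\Omega}\Big|-\frac{g''\cdot v}{\sqrt\Omega}\Big]\ge\delta\Big),$$
where $g'\in\mathbb R^\Omega$ and $g''\in\mathbb R^N$ are further independent standard Gaussian vectors.

With $\tau$ as in (3), the choice $v_i=S_\tau(g_i'')/\sqrt x$ has
$$\mathbb E|v_i|=\frac{\sqrt\alpha}r,\qquad\alpha+\mathbb Ev_i^2=\frac\alpha x=\frac{(\mathbb E\,g_i''v_i)^2}\alpha.$$
After its coordinates are truncated to $[-L,L]$, this vector lies in $\mathcal V$ with probability tending to one. The square bracket divided by $\sqrt N$ then converges to a constant that vanishes as $L\to\infty$.

We may also round the coordinates towards zero on a fine grid, since $\mathbb E\|A\|_{\rm op}^2=O(1)$. As the minimum never exceeds $|g|$, we reach the following conclusion. For each $\varepsilon>0$ there are constants $L,C$ and deterministic sets $\mathcal V'\subset\mathcal V$ of size at most $e^{CN}$ such that
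$$\mathbb E\min_{\mathcal V'}|g-Av|^2\le\varepsilon N\qquad\text{for large }N.$$

To pass to entries $\pm\Omega^{-1/2}$ we use Lindeberg's replacement, as in [14]. With $K=C/\varepsilon$, the free energy
$$\Phi=-K^{-1}\ln\sum_{v\in\mathcal V'}e^{-K|g-Av|^2}$$
differs from the minimum by at most $\varepsilon N$. Let $\varrho=(g-Av)^\omega$. The third derivative of $\Phi$ with respect to $A_{\omega i}$ is bounded by a constant times $1+\langle|\varrho|^3\rangle$, where the bracket is the Gibbs average.

Let $\langle\cdot\rangle_0$ be the Gibbs average with row $\omega$ omitted. Chebyshev's association inequality gives
$$\langle|\varrho|^3\rangle=\frac{\langle|\varrho|^3e^{-K\varrho^2}\rangle_0}{\langle e^{-K\varrho^2}\rangle_0}\le\langle|\varrho|^3\rangle_0.$$
The measure $\langle\cdot\rangle_0$ is independent of $g^\omega$ and of row $\omega$, and $|v_j|\le L$ for all $j$. At fixed $A_{\omega i}$ the right-hand side therefore has mean $O(1+|A_{\omega i}|^3)$.

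The two laws of the entries share their first two moments. Each of the $N\Omega$ replacements thus changes $\mathbb E\Phi$ by $O(\Omega^{-3/2})$, for a total of $O(\sqrt N)$. Since $\varepsilon$ is arbitrary, $\mathbb EH\to0$ on average over independent signals.

By Hoeffding's inequality, $b\to0$ in probability. We can therefore select a fair efficient sequence of arrays, and
$$\alpha_{\rm opt}\ge\alpha_c.\tag{17}$$

### 4.3. $\alpha\ge1$

Corollary 4 of [11] states that origin-symmetric closed convex sets $K_i$ satisfy
$$\mathbb E\operatorname{dist}\Big(g,\bigcap_iK_i\Big)^2\le\sum_i\mathbb E\operatorname{dist}(g,K_i)^2.$$
Let $s$ be as in (4), and let $y$ be the point nearest to $g$ with $|a_i\cdot y|\le s$ for all $i$. Then $\mathbb E|g-y|^2\le(N+1)m_2(s)$. For the minimiser $v$ of (5),
$$|g-Av|^2\ge2y\cdot(g-Av)-|y|^2\ge|g|^2-|g-y|^2-2s\|v\|_1.$$
Together with (6), this gives
$$\liminf\mathbb EH\ge\lambda^2\big[\alpha-m_2(s)-2s\sqrt\alpha/r\big].$$
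Here $s\sqrt\alpha/r=sm_1(s)$, and $1-m_2(s)-2sm_1(s)=\mathbb E\min(\gamma^2,s^2)$. The lower bound therefore equals (4), and section 4.2.1 completes the proof of (iv).

For $\alpha\ge1$, the value $H=\lambda^2(\alpha-1)$ of [2] can thus never be lowered. Fair signals can attain it exactly when $\alpha\ge\max(1,\alpha^\star-1)$.

Since (4) is positive for $\alpha>1$, we have $\alpha_{\rm opt}\le1$. With (9) and (16), this proves (ii). For $r\le r_0$ it follows that
$$\frac{\alpha_{\rm opt}}{\alpha_c}=\frac1{\alpha_c(r)}\le\kappa,$$
with equality exactly at $r=r_0$.

### 4.4. $\alpha<1$

From now on $\tau$ is given by (3), and $r>r_0$.

#### 4.4.1. Intermediate $r$

By (9),
$$\frac{\alpha_{\rm opt}}{\alpha_c}\le G(\tau):=\frac1{m_0(\tau)}\sqrt{\frac{\pi m_1(\tau)}{2\tau}}.$$
Differentiation gives
$$(\ln G)'=\frac{2\phi}{m_0}\Big(1-\frac1{2x}\Big).$$
Since $x$ increases strictly, $G$ first decreases strictly and then increases. By definition $G(\tau_0)=\kappa$, while (15) gives $G(1.34)<1.74<\kappa$. Hence $\alpha_{\rm opt}<\kappa\alpha_c$ for $\tau_0<\tau\le1.34$.

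#### 4.4.2. Large $r$

Let $\tau\ge1.34$. Suppose that a fair structure is efficient at $\alpha=c\,\alpha_c=m_0(\theta)$, where $1<c\le1.74$. By (15) we have $\alpha<m_0(1)$, so that $1<\theta<\tau$ and $m_2(\theta)<0.16$. Dividing (10) by $m_0(\tau)$ gives
$$\sqrt{cx}\ \ge\ c-1+J(1-x).\tag{18}$$

We need a lower bound on $J$. We have $-m_0'(t)/m_0(t)=t\,[1+m_1(t)/(t\,m_0(t))]$, and the square bracket is decreasing in $t$. Integrating from $\theta$ to $\tau$,
$$(\tau^2-\theta^2)\Big(1+\frac x{\tau^2}\Big)\le2\ln c<1.11.$$
Since $x>0.6$, it follows that
$$2J\ \ge\ \tau^2+0.84-\frac{1.11\,\tau^2}{\tau^2+0.6}\ \ge\ 0.96\,\tau^2.\tag{19}$$
The last step is the inequality $0.04\tau^4-0.246\tau^2+0.504\ge0$, which holds because the discriminant in $\tau^2$ is negative.

Combining (14) and (19), and using $x>0.6$ again,
$$J(1-x)\ge\frac{1.92\,x^2}{3-x}\ge0.8\,x^2.$$
For $c=1.74$, the inequality (18) would now require $\sqrt{1.74x}\ge0.74+0.8x^2$. However, the tangent lines at $x=0.6$ show that for all $x\ge0.6$,
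$$\sqrt{1.74x}\le1.022+0.86(x-0.6)<1.028+0.96(x-0.6)\le0.74+0.8x^2.$$
No fair structure is therefore efficient at $1.74\,\alpha_c$. By the monotonicity noted after (5), $\alpha_{\rm opt}\le1.74\,\alpha_c<\kappa\alpha_c$. Together with (17) and the two other regimes, this proves (i).

#### 4.4.3. The limit $r\to\infty$

By (14), $1-x=O(\tau^{-2})$ and $\tau^2(1-x)=2-O(\tau^{-2})$. The first inequality in (19) gives $2J\ge\tau^2-1$. Hence $J(1-x)\ge1-C\tau^{-2}$, with $C$ independent of $c\in(1,1.74]$.

Now (18) implies
$$\frac{c-1}2\le c-\sqrt c\le C\tau^{-2}.$$
With (17), this gives $\alpha_{\rm opt}/\alpha_c=1+O(\tau^{-2})$.

From (3), $r^2\alpha_c=\tau^2/x=\tau^2+O(1)$. Also $r^2\sim\tau^3/[2\phi(\tau)]$, so that
$$\tau^2=4\ln r-3\ln\ln r+O(1).$$
This proves (iii) and completes the proof of the theorem. ∎

## 5. Concluding remarks

The critical line of [1, 2] is within a factor $1.743\ldots$ of the best that any fair binary information structure can achieve, and this constant cannot be reduced. At $r=\sqrt{\pi/2}$, parity signals move the threshold from $0.574$ to $1$. When returns fluctuate strongly, no fair design changes either of the two leading terms of the threshold.

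The gain requires no change in what any single agent knows. Multiply the Walsh signals in each state by an independent random sign, common to all agents. The vectors $a_i$ of section 4.2.1 remain orthonormal, and the structure is fair with high probability. Each agent's signal now has exactly the distribution used in [1, 2]. The whole improvement thus comes from correlations between agents.

Fairness cannot be dropped from the theorem. Suppose that $\Omega\le N$ and that agent $i\le\Omega$ learns only whether $\omega=i$. Investing $NR^i$ in that state, and nothing otherwise, gives $H=0$ whenever all returns are positive. These much less informative signals reach $\alpha=1$ for every $r$.

We have not determined the exact value of $\alpha_{\rm opt}(r)$ at finite $r>r_0$. It lies between $\max\{\alpha_c,(r_0/r)^2\}$ and the upper bounds given by (9) and (10). The optimal design for agents with $\eta>0$ also remains open.

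## References

[1] Berg J, Marsili M, Rustichini A and Zecchina R 2001 *Quant. Finance* **1** 203

[2] De Martino A and Galla T 2005 Dynamics of adaptive agents with asymmetric information, arXiv:cond-mat/0505771

[3] De Martino A and Marsili M 2006 *J. Phys. A: Math. Gen.* **39** R465

[4] Caccioli F and Marsili M 2010 On information efficiency and financial stability, arXiv:1004.5014

[5] Vaaler J D 1979 *Pacific J. Math.* **83** 543

[6] Ball K M and Prodromou M 2009 *Bull. Lond. Math. Soc.* **41** 853

[7] Karasev R 2026 *Discrete Math.* **349** 115088

[8] Zwierzyński M 2026 A sharp surface-area extension of Vaaler's theorem, arXiv:2609.27798

[9] Gluskin E D 1989 *Math. USSR Sb.* **64** 85

[10] Ball K and Pajor A 1990 *Proc. Amer. Math. Soc.* **110** 225

[11] Courtade T A 2026 Convex-order minorants and Gaussian correlation inequalities, arXiv:2612.29273

[12] Lovett S and Meka R 2015 *SIAM J. Comput.* **44** 1573

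[13] Thrampoulidis C, Oymak S and Hassibi B 2015 *Proc. Mach. Learn. Res.* **40** 1683

[14] Korada S B and Montanari A 2011 *IEEE Trans. Inf. Theory* **57** 2440
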